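# The Adaptive Complexity of Truthful Mechanisms for Sums of Gross Substitutes

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether low adaptivity is compatible with exact incentives. We consider public projects, where the sum of the agents' valuations is maximized under a cardinality constraint, and combinatorial auctions. There are $n$ agents and $m$ items, and each valuation is a sum of monotone gross substitutes functions with $\beta$-bit integer values. For both problems we give a mechanism that is exactly truthful in expectation and obtains a $1-1/e-\epsilon$ approximation to the optimal welfare in $\mathcal O(\epsilon^{-4}\log^5(nm/\epsilon))$ adaptive rounds of value queries. It runs in worst-case polynomial time and queries only feasible bundles. For real-valued valuations the same guarantees hold with polynomially many queries in expectation, if computation is unrestricted. Beating $1-1/e$ is NP-hard for this class, and the VCG mechanism needs polynomially many rounds even for two gross substitutes bidders. The key step is to construct a near-optimal range of lotteries over which welfare can be maximized in parallel with linear convergence.

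## 1 Introduction

This paper concerns the number of sequential rounds needed by a truthful mechanism. The *adaptivity* of an algorithm counts its rounds when polynomially many value queries can be made in each round [3]. A monotone submodular function can be maximized to within $1-1/e-\epsilon$ with logarithmic adaptivity under a cardinality constraint [2, 11], and with polylogarithmic adaptivity under a matroid constraint (see, e.g., [6, 12]). Kupfer, Qian, Balkanski and Singer [14] obtained $1-\epsilon$ with logarithmic adaptivity for one gross substitutes function under a cardinality constraint.

Gross substitutes are studied mainly because of their role in markets, where valuations are reported by agents who may lie. Approximation algorithms do not in general give these agents a reason to be truthful. The VCG mechanism does, but it requires an exact optimum. By a lower bound of Chakrabarty, Chen and Khanna [5], finding one takes $\tilde\Omega(m^{1/3})$ rounds already in an auction with two gross substitutes bidders (Section 4).

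The main general way to combine approximation with truthfulness is to fix a *range* of lotteries in advance and maximize welfare exactly over it [7]. Dughmi, Roughgarden and Yan [9] used this approach to obtain a $1-1/e$ approximation for sums of gross substitutes, in auctions and in public projects. This class includes coverage functions and weighted matroid rank functions. Their *convex rounding* mechanisms run the ellipsoid method and use an oracle for exact expected values of lotteries. Dughmi, Roughgarden, Vondrák and Yan [8] gave a version with value queries, which is approximately truthful and runs a polynomial number of local search steps.

Running the known parallel algorithms at higher accuracy does not resolve the difficulty. Their adaptivity grows polynomially with the inverse error, while an agent may profit from an arbitrarily small error.

> *Can an exactly truthful mechanism obtain a constant approximation in polylogarithmically many rounds?*

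**Main results.** The answer is yes, with essentially the best ratio attainable in polynomial time.

**Theorem 1.** *Consider public projects or combinatorial auctions in which all true and reported valuations are sums of monotone gross substitutes functions with values in $\{0,1,\dots,2^\beta\}$. For every $\epsilon\in(0,1/10]$ there is a mechanism that*

1. *is truthful in expectation, with nonnegative expected utilities and payments under truthful reporting;*
2. *has expected welfare at least $(1-1/e-\epsilon)\,\mathtt{OPT}$;*
3. *uses $\mathcal O(\epsilon^{-4}\log^5(nm/\epsilon))$ rounds of value queries, all on feasible bundles, and $\mathrm{poly}(n,m,\beta,1/\epsilon)$ time on every execution.*

The number of rounds does not depend on $\beta$. For public projects, the proof gives a bound that does not depend on $n$ either. Theorem 4 treats real-valued valuations with unrestricted computation. We know of no earlier truthful constant-factor mechanism with polylogarithmic adaptivity for either problem. The lower bound of [14] shows that $\Omega(\log m/\log\log m)$ rounds of feasible queries are necessary for public projects. We do not close the gap in the exponent.

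### 1.1 Technical Overview

**The range.** We change convex rounding in two ways, each independent of the reports and each costing an $\mathcal O(\epsilon)$ fraction of the welfare. First, we shrink the whole fractional solution by one random factor before rounding it. This smooths only one direction, but all second derivatives have the same sign, so it controls the entire Hessian. Second, we replace the feasible polytope by a slightly curved mixed-norm ball. This supplies strong convexity at the scale of the valuations without knowing that scale. It also leaves a single Lagrange multiplier, which can be guessed in parallel.

**The algorithm.** We maximize the Lagrangian by multiplicative steps whose decreases are capped far below their increases. The cap keeps every marginal value from rising much above its marginal cost. Under this invariant, each round closes an inverse polylogarithmic fraction of the remaining gap. Asymmetric multiplicative steps and related invariants appear in distributed solvers for positive linear programs [1] and fair packing [16].

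**Exact incentives.** Sampling locates the optimizer only to inverse polynomial accuracy. At that distance, however, one round of samples estimates the objective on a whole neighborhood. We optimize several such estimates and combine the resulting lotteries so that their biases cancel up to an exponentially small term. This is Richardson extrapolation, or the generalized jackknife [18], with well-conditioned weights in the spirit of [15]. A random take-it-or-leave-it offer [4] outweighs the remaining error. Mixing in a strictly truthful mechanism for this purpose follows Nissim, Smorodinsky and Tennenholtz [17].

## 2 Preliminaries

Write $f_S(a)=f(S+a)-f(S)$. A function $f$ is *gross substitutes* if it is submodular and, for all $S,T$ and $a\in S\setminus T$,
$$f(S)+f(T)\le\max\Big\{f(S-a)+f(T+a),\ \max_{b\in T\setminus S}\big[f(S-a+b)+f(T+a-b)\big]\Big\}.$$
Each valuation $f_i:2^{[m]}\to\mathbb R_+$ is a sum of monotone gross substitutes functions that vanish on $\emptyset$. We have a value oracle for the reported valuation only, and not for its summands.

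Utility is value minus payment. A mechanism is *truthful in expectation* if, for all reports of the others, reporting $f_i$ maximizes agent $i$'s expected utility among all reports in the class.

We treat the two problems together, using a ground set $E$ partitioned into *blocks* and a welfare function $F:2^E\to\mathbb R_+$. For $x\in\mathbb R_+^E$ with $x(C):=\sum_{a\in C}x_a\le1$ for every block $C$, the following roundings $R(x)$ are those of [9].

- **Public projects.** An outcome is a set of at most $k$ items, where $1\le k\le m$. These sets are the feasible bundles. The set $E=[m]$ is one block, and $F=\sum_if_i$. The set $R(x)$ is the union of $k$ independent draws, each equal to $a$ with probability $x_a$ and empty otherwise.
- **Auctions.** An outcome assigns disjoint bundles to the agents, and every bundle is feasible. Here $E=[n]\times[m]$ has one block per item, and $F(S)=\sum_if_i(\{j:(i,j)\in S\})$. In $R(x)$, each block independently selects its element $a$ with probability $1-e^{-x_a}$, and selects nothing with the remaining probability.

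Let $g(x)=\mathbb E[F(R(x))]$. The next lemma is due to [9], and Appendix A includes a short proof.

**Lemma 1** ([9])**.** *The function $g$ is concave, and $g(x^\circ)\ge(1-1/e)\mathtt{OPT}$ for some $x^\circ$. For auctions, $\partial_ag=\mathbb E[F_{R(x)}(a)]$. For public projects, $\partial_ag=k\,\mathbb E[F_{R'}(a)]$, where $R'$ uses $k-1$ draws. Each $\partial_ag$ is nonnegative and nonincreasing in every coordinate.*

Let $d=|E|$. We may assume that $d\ge2$ and that $1/\epsilon\ge10$ is an integer. Set
$$D=d/\epsilon,\qquad K=\lceil 10\epsilon^{-1}\ln D\rceil,\qquad \alpha=1/K,\qquad \mu=1/(2D).$$
Then $100\le K\le D^2-1$, $e^{\epsilon K}\ge D^{10}$ and $d^\alpha\le e^{\epsilon/10}$. When written without arguments, $\mathrm{poly}$ denotes a quantity bounded by an absolute constant power of $D$.

## 3 Polylogarithmically Many Rounds Suffice for Truthfulness

We first define the range. We then describe two procedures: GUARDED ASCENT approaches the best lottery in the range, and EXTRAPOLATED SAMPLING samples from that lottery with exponentially small error. The mechanism combines them. Proofs not given here are in the appendices.

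### 3.1 The Range

Let $\mathcal D=\{y\ge0: y(C)\le e^{4\epsilon}\text{ for every block }C\}$. For $y\in\mathcal D$, the lottery $\pi_y$ has three branches.

- With probability $1-\epsilon$, draw $s\in(0,1]$ with density $Ks^{K-1}$ and output $R(se^{-4\epsilon}y)$.
- With probability $\mu\sum_a\sqrt{y_a}$, which is at most $2\epsilon/3$, output a uniformly random singleton of $E$.
- Otherwise output $\emptyset$.

The second branch keeps the optimizer well conditioned, as does a similar perturbation in [9]. With $V=\frac1d\sum_aF(\{a\})$, the expected welfare of $\pi_y$ is
$$H(y)=(1-\epsilon)\int_0^1Ks^{K-1}g(se^{-4\epsilon}y)\,ds+\mu V\sum_a\sqrt{y_a}.$$
Define
$$Z_C(y)=\sum_{a\in C}y_a^{1+\alpha},\qquad N(y)=\sum_CZ_C(y)^K,\qquad \mathcal Y=\{y\ge0:N(y)\le1\}.$$
The function $N$ is convex and homogeneous of degree $K+1$. By Hölder's inequality,
$$y(C)\le e^{\epsilon/10}\max\{1,Z_C(y)\},\tag{1}$$
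so $\mathcal Y\subseteq\mathcal D$. **The range is $\{\pi_y:y\in\mathcal Y\}$.** It does not depend on the valuations.

One round of queries determines $V$. If $V=0$, then $F\equiv0$, and we output $\emptyset$. This is the lottery $\pi_{y^*}$ for $y^*=0$. Otherwise we rescale $F$ so that $V=1$, which does not change the optimizer and gives $0\le F\le d$. We assume $V=1$ through Section 3.3.

**Lemma 2.** *$H$ has a unique maximizer $y^*$ over $\mathcal Y$, and $H(y^*)\ge(1-1/e-7\epsilon)\mathtt{OPT}$. Moreover, $N(y^*)=1$, every $y^*_a\ge(\mu/(2d))^2$, and*
$$\nabla H(y^*)=\frac{\lambda^*}{K+1}\nabla N(y^*),\qquad\text{where }\lambda^*=y^*\cdot\nabla H(y^*)\in[\mu/2,d].$$

Write $q_a=\partial_aH$. The purpose of the random factor $s$ is the following stability property.

**Lemma 3.** *For $y\in\mathcal D$ with positive coordinates, $q_a(y)$ is nonincreasing in every coordinate, and $q_a(e^{-t}y)\le e^{(K+1)t}q_a(y)$ for all $t\ge0$.*

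### 3.2 GUARDED ASCENT Analysis

For $\lambda\in[\mu/2,d]$, let $\Psi_\lambda=H-\lambda N/(K+1)$. For $a$ in block $C$ we have $\partial_a\Psi_\lambda=q_a-c_a$, where
$$c_a(y)=\lambda Z_C(y)^{K-1}y_a^\alpha$$
is the marginal cost of $a$. Let $r_a=q_a/c_a$, and set
$$\eta=\frac1{8K},\qquad\Delta=\frac1{200K^4}.$$

---
**Algorithm 1** GUARDED ASCENT

1. Input $\lambda$, a number of steps $T$, and a tolerance $\tau$.
2. Let $y$ be constant on each block, with $Z_C(y)=e^\epsilon$.
3. Repeat $T$ times:
   - In one round, obtain estimates $\hat r_a$ of all the $r_a(y)$ to within $\tau$.
   - For all $a$, set $h_a\leftarrow\max\{\eta(\hat r_a-1),-\Delta\}$ and $y_a\leftarrow(1+h_a)y_a$.
4. Return $y$.

---

Let $\mathrm{gap}(y)=\max_{\mathcal D}\Psi_\lambda-\Psi_\lambda(y)$ and $\bar N=e^{2\epsilon K}\le 2D^{20}$. The main lemma shows that a step preserves the invariant $r_a\le1+\alpha$ and contracts the gap.

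**Lemma 4.** *Suppose that $y>0$, $N(y)\le\bar N$, $r_a(y)\le1+\alpha$ for all $a$, and $\tau\le\alpha/4$. Then the next iterate $y'$ lies in $\mathcal D$, satisfies $r_a(y')\le1+\alpha$ for all $a$, and*
$$\mathrm{gap}(y')\le(1-\Delta/2)\,\mathrm{gap}(y)+2\tau d\bar N.$$

We run Algorithm 1 in parallel for a grid of values of $\lambda$ and keep the output for which $N$ is closest to $1$.

**Theorem 2.** *For $\xi\in(0,1)$ and $B\ge1$, this procedure finds $\bar y$ with $\|\bar y-y^*\|_2\le\xi$, with probability at least $1-2^{-B}$. It uses $\mathcal O(K^4\log(D/\xi))$ rounds and $\mathrm{poly}(n,D,1/\xi,B)$ queries, all on feasible bundles.*

### 3.3 EXTRAPOLATED SAMPLING Analysis

A *transcript* $\omega$ of a lottery records its branch, the factor $s$ and all its draws. Let $S(\omega)$ be the resulting outcome. Let $L_y(\omega)$ be the ratio of the densities of $\omega$ under $\pi_y$ and $\pi_{\bar y}$. It has an explicit formula that does not involve the valuations. For $\omega\sim\pi_{\bar y}$, the random function
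$$X(y)=F(S(\omega))\,L_y(\omega)$$
has mean $H(y)$. One evaluation of $F$ determines $X$ at all points $y$ simultaneously.

The lottery that optimizes an average of such functions is a biased estimate of $\pi_{y^*}$. The following weights cancel the bias.

**Lemma 5.** *For an integer $B\ge1$, let $j_0=4B^2$. One can compute in $\mathrm{poly}(B)$ time rational weights $v_j$, for $j_0\le j\le j_0^2$, such that $\sum_j|v_j|\le2$ and $\sum_jv_j\,p(1/j)=p(0)$ for every polynomial $p$ of degree at most $B$.*

---
**Algorithm 2** EXTRAPOLATED SAMPLING

1. Input $\bar y$, $B$, and a batch size $M$.
2. In one round, obtain independent functions $Y_1,\dots,Y_{j_0^2}$, each an average of $M$ independent copies of $X$.
3. For $j_0\le j\le j_0^2$, let $\bar Y_j=(Y_1+\dots+Y_j)/j$. Compute the stationary point $y^{(j)}$ of $\bar Y_j$ on $\{N=1\}$ near $\bar y$ (Lemma 7).
4. By rejection sampling, draw $\omega$ with density $\sum_jv_jL_{y^{(j)}}(\omega)$ relative to $\pi_{\bar y}$.
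5. Return $S(\omega)$.

---

**Theorem 3.** *There is $\xi=1/\mathrm{poly}$, independent of $B$, with the following property. If $\|\bar y-y^*\|_2\le\xi$, then Algorithm 2 with a suitable $M=\mathrm{poly}(D,B)$ returns an outcome whose law is within total variation distance $\mathcal O(2^{-B})$ of $\pi_{y^*}$. It uses one round of feasible queries and $\mathrm{poly}(n,D,B,\beta)$ time.*

### 3.4 The Low Adaptivity Mechanism

Theorems 2 and 3 give an allocation rule $\mathcal A$ whose law is within total variation distance $\delta$ of $\pi_{y^*}$, for any desired $\delta$. Its running time is polynomial in $\log(1/\delta)$, and its adaptivity is $\mathcal O(K^4\log D)$ **regardless of $\delta$**. If a failed estimate makes a run leave its domain or exceed its time bound, the run returns $\emptyset$.

Below, $f_i(S)$ denotes agent $i$'s value for outcome $S$.

---
**Algorithm 3** THE MECHANISM

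1. With probability $1-\epsilon$:
   - In parallel, run $\mathcal A$ on the reports to get $S$, and for each $i$ run it with $f_i$ replaced by $0$ to get $S^{(i)}$.
   - Implement $S$ and charge agent $i$ the amount $\sum_{l\ne i}\big(f_l(S^{(i)})-f_l(S)\big)$.
2. Otherwise:
   - Choose uniformly an agent $i$, a bundle $P\subseteq[m]$, and a price $p\in\{\frac12,\frac32,\dots,2^\beta-\frac12\}$.
   - If $P$ is feasible and $f_i(P)>p$, give $P$ to $i$ (or build $P$) and charge her $p$. Otherwise implement $\emptyset$.

---

*Proof of Theorem 1.* Let $\theta=\epsilon/(2n2^{m+\beta})$ and $\delta=\theta/(4n2^\beta)$. Then $\log(1/\delta)$ is polynomial, which gives the time bound. The payments take one more round, so the adaptivity is $\mathcal O(\epsilon^{-4}\log^5D)$. By Lemma 2, the expected welfare is at least $(1-1/e-9\epsilon)\mathtt{OPT}$, and we rescale $\epsilon$ at the end.

Fix agent $i$ and the reports of the others. Let $W_{-i}$ be the sum of those reports and let $W=f_i+W_{-i}$, where $f_i$ is her true valuation. Let $W^*$ and $W^*_{-i}$ be the maximum expectations of these functions over the range. Both functions take values in $[0,n2^\beta]$, so a total variation error of $\delta$ changes their expectations by at most $\theta/4$.

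In Step 1, her expected utility is $\mathbb E[W(S)]-\mathbb E[W_{-i}(S^{(i)})]$. The second term does not depend on her report. The first is at least $W^*-\theta/4$ if she is truthful. It is at most $W^*+\theta/4$ under any report in the class, because the law of $S$ is always close to a lottery in the range. She therefore gains at most $\theta/2$ by lying.

In Step 2, she never gains by lying. Suppose her report is wrong on a feasible bundle $P$. Some half-integer price lies between her true and reported values for $P$, and at that offer she loses at least $1/2$. Her expected loss is thus at least $\theta$, which exceeds her gain. If her report is correct on all feasible bundles, the mechanism behaves exactly as under the truth. This proves truthfulness.

Under truthful reporting, Step 1 gives her expected utility at least $W^*-W^*_{-i}-\theta/2\ge-\theta/2$. Her expected payment there is also at least $-\theta/2$. If she values some feasible bundle, the offers at price $1/2$ add at least $\theta$ to both quantities. If she values none, then $S$ and $S^{(i)}$ have the same law, and both quantities are zero. $\square$

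Apart from the running time, integrality was used only to penalize lies. It can be dropped if only queries are counted.

**Theorem 4.** *For real-valued sums of monotone gross substitutes functions, and with unrestricted computation between rounds, both problems have a mechanism with properties 1 and 2 of Theorem 1. It has the same bound on rounds and makes $\mathrm{poly}(n,m,1/\epsilon)$ feasible queries in expectation.*

## 4 Lower Bounds

We record four consequences of known results that limit how far Theorem 1 can be improved.

**Rounds.** For one monotone gross substitutes function and queries of size $\mathcal O(k)$, no algorithm with $\frac{\log m}{4\log\log m}-1$ rounds obtains a $1/\log m$ approximation with probability $\omega(1/m)$ [14, Theorem 5]. This is the public project problem with one agent. Hence a constant approximation with feasible queries requires $\Omega(\log m/\log\log m)$ rounds, even without incentives.

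**VCG.** Matroid intersection with polynomially many rank queries requires $\tilde\Omega(m^{1/3})$ rounds [5]. Given rank functions $\rho_1,\rho_2$, let the first bidder have valuation $\rho_1$ and the second the rank function of the dual of the second matroid. Giving $S$ to the first and the rest to the second has welfare
$$\rho_1(S)+\rho_2(S)-|S|+m-\rho_2([m]).$$
Bases of $S$ in the two matroids can be found with one round of prefix queries, and they share at least $\rho_1(S)+\rho_2(S)-|S|$ elements. An optimal allocation therefore yields a maximum common independent set, so VCG inherits the lower bound.

**Approximation.** Beating $1-1/e$ by a constant is NP-hard for both problems, already with explicit coverage valuations; see [9, 13].

**Valuations.** For general monotone submodular valuations, neither problem has a truthful-in-expectation constant approximation with polynomially many value queries, at any adaptivity [10].

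The hardness of approximation does not apply to auctions in which each valuation is a *single* gross substitutes function. We leave open whether those auctions have a truthful $1-\epsilon$ approximation in polylogarithmically many rounds.

## A Missing Proofs for the Range (Sections 2 and 3.1)

### A.1 Proof of Lemma 1

For a monotone gross substitutes function $f$ and a set $S$, let $\Gamma_{ab}=f_S(a)-f_{S+b}(a)$. This matrix is symmetric and nonnegative, and it vanishes on rows in $S$. Monotonicity gives $\Gamma_{aa}\ge\Gamma_{ab}$. For distinct $a,b,b'\notin S$, the exchange inequality for $S+a+b$ and $S+b'$ gives $\Gamma_{ab}\ge\min\{\Gamma_{ab'},\Gamma_{bb'}\}$.

Thus, for each $t>0$, the relation $\Gamma_{ab}\ge t$ is symmetric and transitive. Its indicator matrix is a sum of disjoint all-ones blocks and is positive semidefinite. Integrating over $t$ shows that $\Gamma$ is positive semidefinite. By summation, the corresponding matrix $\Gamma(S)$ of $F$ is nonnegative and positive semidefinite.

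For public projects, each draw has a law that is affine in $x$. Differentiating gives the stated gradient and $\nabla^2g=-k(k-1)\mathbb E[\Gamma(R'')]$, where $R''$ uses $k-2$ draws. The Hessian is zero if $k=1$. For auctions, agent $i$'s bundle has the law of the set of items hit by independent Poisson variables with means $x_{ij}$. Differentiating gives the stated gradient and $\nabla^2g=-\mathbb E[\Gamma(R(x))]$. This proves concavity and the monotonicity of the gradient.

Let $O$ be an optimal outcome. Take $x^\circ=\mathbf 1_O/k$ for public projects and $x^\circ=\mathbf 1_O$ for auctions. Then $R(x^\circ)\subseteq O$ contains each $a\in O$ with probability at least $1-1/e$. Order $O$ arbitrarily. Submodularity gives $F(R)\ge\sum_{a\in R}F_{\{b\in O:b<a\}}(a)$ for $R\subseteq O$, and taking expectations finishes the proof. $\square$

### A.2 Proof of Lemma 2

For $y=e^{-\epsilon}x^\circ$ we have $Z_C(y)\le e^{-\epsilon}$, so $N(y)\le de^{-\epsilon K}\le1$. Concavity and $g(0)=0$ give
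$$H(y)\ge(1-\epsilon)\tfrac K{K+1}e^{-5\epsilon}g(x^\circ)\ge(1-1/e-7\epsilon)\mathtt{OPT}.$$

The term $\mu\sum_a\sqrt{y_a}$ makes $H$ strictly increasing and strictly concave, with infinite slope at a zero coordinate. Hence $y^*$ is unique and positive, and $N(y^*)=1$. The gradient equation is the Lagrange condition, and Euler's identity gives $\lambda^*=y^*\cdot\nabla H(y^*)$.

By concavity, $\lambda^*\le H(y^*)\le d$. Since all $y_a^*$ and $Z_C(y^*)$ are at most $1$,
$$\lambda^*\ge\tfrac\mu2\sum_a\sqrt{y^*_a}\ge\tfrac\mu2N(y^*)=\tfrac\mu2.$$
Finally, $\mu/(2\sqrt{y^*_a})\le q_a(y^*)=\lambda^*Z_C^{K-1}(y_a^*)^\alpha\le d$. $\square$

### A.3 Proof of Lemma 3

We have
$$q_a(y)=(1-\epsilon)e^{-4\epsilon}\int_0^1Ks^K\,\partial_ag(se^{-4\epsilon}y)\,ds+\frac\mu{2\sqrt{y_a}}.\tag{2}$$
Monotonicity follows from Lemma 1. Replace $y$ by $e^{-t}y$ and substitute $u=se^{-t}$. The integral becomes $e^{(K+1)t}$ times the integral of the original nonnegative integrand over $[0,e^{-t}]$. The last term grows by the factor $e^{t/2}$. $\square$

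## B Missing Proofs for GUARDED ASCENT (Section 3.2)

### B.1 Proof of Lemma 4

Quantities without an argument are evaluated at $y$. Let $w_a=y_ac_a$, so that $\sum_aw_a=\lambda N(y)\le d\bar N$. The function $c_a$ is nondecreasing in every coordinate and homogeneous of degree $K$.

By the hypotheses, $-\Delta\le h_a\le2\eta\alpha=1/(4K^2)$. Since $Z_C\le e^{2\epsilon}$, inequality (1) gives $y(C)\le e^{3\epsilon}$. Hence $y'\in\mathcal D$.

**The invariant.** Let $y''=(1-\Delta)y\le y'$. Lemma 3 gives
$$q_a(y')\le q_a(y'')\le(1-\Delta)^{-(K+1)}q_a.$$
Also $c_a(y')\ge c_a(y'')(y'_a/y''_a)^\alpha$ and $c_a(y'')=(1-\Delta)^Kc_a$. Therefore
$$r_a(y')\le r_a\,e^{3K\Delta}\Big(\frac{1+h_a}{1-\Delta}\Big)^{-\alpha}.$$
If $r_a\le1+\alpha/2$, the right side is at most $(1+\alpha/2)e^{3K\Delta}\le1+\alpha$. Otherwise $h_a\ge\eta\alpha/4=1/(32K^2)$, so
$$(1+h_a)^\alpha\ge e^{1/(64K^3)}\ge e^{3K\Delta},$$
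and $r_a(y')\le r_a\le1+\alpha$.

**A lower bound on the gain.** At a positive point $z\in\mathcal D$, the matrix $Q=-\nabla^2\Psi_\lambda(z)$ is symmetric with nonnegative entries. Differentiating Lemma 3 at $t=0$, and applying Euler's identity to $c_a$, gives
$$\sum_bQ_{ab}z_b\le(K+1)q_a(z)+Kc_a(z).$$
Since $2u_au_b\le u_a^2z_b/z_a+u_b^2z_a/z_b$, every vector $u$ satisfies
$$u^\top Qu\le\sum_a\frac{(K+1)q_a(z)+Kc_a(z)}{z_a}\,u_a^2.\tag{3}$$

On the segment from $y$ to $y'$ we have
$$z_a\ge(1-\Delta)y_a,\qquad q_a(z)\le(1-\Delta)^{-(K+1)}(1+\alpha)c_a,\qquad c_a(z)\le\big(1+\tfrac1{4K^2}\big)^Kc_a.$$
So the coefficient of $u_a^2$ in (3) is at most $4Kc_a/y_a$. Taylor's theorem gives
$$\Psi_\lambda(y')-\Psi_\lambda(y)\ge\sum_aw_a\big(h_a(r_a-1)-2Kh_a^2\big).$$

Let $\chi(r)=(r-1)\max\{\eta(r-1),-\Delta\}$. This function is nonnegative and $1$-Lipschitz on $(-\infty,2]$. We have $h_a(\hat r_a-1)=\chi(\hat r_a)\ge h_a^2/\eta=8Kh_a^2$. It follows that
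$$\Psi_\lambda(y')-\Psi_\lambda(y)\ge\frac34\sum_aw_a\chi(r_a)-2\tau d\bar N.\tag{4}$$

**An upper bound on the gap.** Take any $z\in\mathcal D$ and let $t_a=z_a/y_a$. Concavity gives $H(z)-H(y)\le\sum_aw_ar_a(t_a-1)$. Convexity of $Z\mapsto Z^K$ gives
$$\frac{\lambda}{K+1}\big(N(z)-N(y)\big)\ge\sum_aw_a\frac{t_a^{1+\alpha}-1}{1+\alpha}.$$
Thus $\mathrm{gap}(y)\le\sum_aw_a\phi(r_a)$, where
$$\phi(r)=\max_{t\ge0}\Big[r(t-1)-\frac{t^{1+\alpha}-1}{1+\alpha}\Big]=\int_1^r(u^K-1)\,du.$$
The last equality holds because the maximum is attained at $t=r^K$.

Here we use the invariant. For $0\le u\le1+\alpha$ we have $|u^K-1|\le eK|u-1|$, so $\phi(r_a)\le2K(r_a-1)^2$. If $r_a\le1$, then also $\phi(r_a)\le1-r_a$. Since $2K\Delta\le\eta$, these bounds give $\Delta\phi(r_a)\le\chi(r_a)$. Hence $\sum_aw_a\chi(r_a)\ge\Delta\,\mathrm{gap}(y)$, and (4) proves the lemma. $\square$

### B.2 Proof of Theorem 2

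**One run.** Fix $\gamma\in(0,1)$ and let $\tau=\Delta\gamma/(8d\bar N)$. At the starting point $y^0$, all coordinates are at least $1/d$. By (2), $q_a\le2d^2$, while
$$c_a\ge\tfrac\mu2e^{\epsilon(K-1)}d^{-\alpha}\ge D^9/8.$$
So $r_a(y^0)\le1$. Also $N(y^0)\le de^{\epsilon K}\le\bar N$ and $\mathrm{gap}(y^0)\le\mathrm{poly}$.

Suppose that all estimates are accurate and that Lemma 4 applies to the first $t$ steps. Then
$$\mathrm{gap}(y^t)\le(1-\Delta/2)^t\,\mathrm{gap}(y^0)+\gamma/2.$$
In particular, $\Psi_\lambda(y^t)\ge\Psi_\lambda(y^0)-1$. Since $0\le H\le d$,
$$N(y^t)\le N(y^0)+(d+1)(K+1)/\lambda\le de^{\epsilon K}+4D^4\le\bar N.$$
So Lemma 4 also applies to the next step. After $T=\mathcal O(K^4\log(D/\gamma))$ steps, the gap is at most $\gamma$.

The invariant gives $c_a\ge q_a/(1+\alpha)\ge\mu/3$, so it suffices to estimate $q_a$ to within $\tau\mu/3$. The second term of (2) is known. By Lemma 1, the first is the mean of a variable in $[0,d^2]$ that can be sampled with feasible queries. By Hoeffding's inequality, $\mathrm{poly}(D,1/\gamma,B)$ samples per estimate make all estimates in all the runs below accurate with probability at least $1-2^{-B}$.

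**Choosing the run.** Use a grid of spacing at most $\gamma$ in $[\mu/2,d]$. The function $\Psi_{\lambda^*}$ is stationary at $y^*$, and its square-root terms make it $(\mu/8)$-strongly concave on $\mathcal D$. The output $y$ of the run with multiplier $\lambda$ has $\Psi_\lambda(y)\ge\Psi_\lambda(y^*)-\gamma$. Therefore
$$\frac\mu{16}\|y-y^*\|_2^2\le\Psi_{\lambda^*}(y^*)-\Psi_{\lambda^*}(y)\le\gamma+|\lambda-\lambda^*|\,|N(y)-1|.\tag{5}$$

For the grid point nearest to $\lambda^*$, this gives $\|y-y^*\|_2\le\mathrm{poly}\cdot\gamma^{1/2}$. Since $N$ is $\mathrm{poly}$-Lipschitz on $\mathcal D$, that run has $|N(y)-1|\le\mathrm{poly}\cdot\gamma^{1/2}$. The selected run satisfies the same bound, so (5) gives $\|\bar y-y^*\|_2\le\mathrm{poly}\cdot\gamma^{1/4}$. Take $\gamma=\xi^4/\mathrm{poly}$. $\square$

## C Missing Proofs for EXTRAPOLATED SAMPLING (Section 3.3)

### C.1 Proof of Lemma 5

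Let $p$ be a real polynomial of degree at most $B$, and let $\|p\|$ be its maximum absolute value on $[0,1/j_0]$. Markov's inequality for polynomials gives $\|p'\|\le2B^2j_0\|p\|$. Every point of this interval is within $1/j_0^2$ of a node $1/j$. Hence
$$\|p\|\le\max_j|p(1/j)|+\|p\|/2.$$
The functional $(p(1/j))_j\mapsto p(0)$ therefore has norm at most $2$ with respect to the maximum norm. By Hahn–Banach, it is represented by weights with $\sum_j|v_j|\le2$. These weights solve a rational linear program of size $\mathrm{poly}(B)$. The identity extends to complex polynomials by linearity. $\square$

### C.2 Lemmas for the Proof of Theorem 3

Let $U_\rho=\{y\in\mathbb C^E:\|y-y^*\|_\infty\le\rho\}$.

**Lemma 6.** *There is $\rho=1/\mathrm{poly}$ such that the real points of $U_{2\rho}$ lie in $\mathcal D$ and the following holds. For every real $\bar y\in U_{2\rho}$ and every transcript $\omega$, the function $y\mapsto L_y(\omega)$ is holomorphic on $U_{2\rho}$ and satisfies $|L_y(\omega)-1|\le1/10$ there.*

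*Proof.* Put $s'=se^{-4\epsilon}$. Up to a factor independent of $y$, the density of a transcript is a product of at most $d$ terms of the forms
$$y_a,\quad 1-s'y(C),\quad\frac{1-e^{-s'y_a}}{s'},\quad1-\sum_{a\in C}(1-e^{-s'y_a}),\quad\sum_a\sqrt{y_a},\quad\epsilon-\mu\sum_a\sqrt{y_a}.$$
By (1) and Lemma 2, each term is at least $1/\mathrm{poly}$ at $y^*$, uniformly in $s$. Each is holomorphic, with gradient bounded by $\mathrm{poly}$, where $|y_a-y^*_a|\le y^*_a/2$ for all $a$. Choose $\rho$ so that on $U_{2\rho}$ each term is within relative error $1/(100d)$ of its value at $y^*$. The bound on the ratio follows. Since $y^*(C)\le e^{\epsilon/10}$, we may also require that the real points of $U_{2\rho}$ lie in $\mathcal D$. $\square$

Let $\mathcal B$ be the Banach space of functions continuous on $U_\rho$ and holomorphic in its interior, with the supremum norm. By Lemma 6, $X\in\mathcal B$ and $\|X\|\le2d$. We identify $H$ with its holomorphic extension $\mathbb E[X]$. After shrinking $\rho$, we may also assume that $N$ is holomorphic and bounded by $\mathrm{poly}$ on $U_\rho$.

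**Lemma 7.** *There are $\sigma,\xi=1/\mathrm{poly}$ and a holomorphic map $G\mapsto y(G)\in U_\rho$ on $\{G\in\mathcal B:\|G-H\|<\sigma\}$ such that $y(H)=y^*$ and $y(G)$ is a stationary point of $G$ on $\{N=1\}$. If $G$ is real on real points, then $y(G)$ is real. If $\|\bar y-y^*\|_2\le\xi$, then $y(G)$ can be computed to $\ell$ bits from $G$ and $\bar y$ by $\mathcal O(\ell)$ Newton-type steps.*

*Proof.* For $z=(y,\lambda)$, define
$$T_G(z)=\Big(\nabla G(y)-\frac{\lambda\nabla N(y)}{K+1},\ \frac{N(y)-1}{K+1}\Big).$$
Then $T_H$ vanishes at $z^*=(y^*,\lambda^*)$. Its Jacobian there is
$$J=\begin{pmatrix}-Q&-u\\u^\top&0\end{pmatrix},\qquad Q=-\nabla^2\Psi_{\lambda^*}(y^*),\quad u=\frac{\nabla N(y^*)}{K+1}.$$
The eigenvalues of $Q$ lie in $[\mu/8,\mathrm{poly}]$. The coordinates of $u$ lie in $[0,1]$, and $u\cdot y^*=1$. Hence $u^\top Q^{-1}u\ge1/\mathrm{poly}$, and block inversion gives $\|J^{-1}\|\le\mathrm{poly}$.

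If $\|G-H\|<\sigma$ and $\|z-z^*\|_2\le\rho'\le\rho/2$, Cauchy's estimates give
$$\|T_G'(z)-J\|\le\mathrm{poly}\cdot(\sigma+\rho'),\qquad\|T_G(z^*)\|\le\mathrm{poly}\cdot\sigma.$$
Choose $\rho'$ and then $\sigma$, both inverse polynomial, so that
$$\|I-J^{-1}T'_G(z)\|\le1/10,\qquad\|J^{-1}T_G(z^*)\|\le\rho'/10.$$
Then $z\mapsto z-J^{-1}T_G(z)$ contracts the complex ball of radius $\rho'$ about $z^*$ into itself. Its iterates from $z^*$ are holomorphic in $G$, are real when $G$ is, and converge uniformly to the unique zero of $T_G$ in the ball. Let $y(G)$ be the first component of this zero.

For the computation, start from $\bar z=(\bar y,\ \bar y\cdot\nabla G(\bar y))$. By the formula for $\lambda^*$, this point lies in the ball once $\xi$ and $\sigma$ are small enough inverse polynomials. The bounds above show that $z\mapsto z-T'_G(\bar z)^{-1}T_G(z)$ also maps the ball into itself, with contraction factor at most $2/9$. $\square$

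### C.3 Proof of Theorem 3

**Concentration.** Call a batch $Y$ *good* if $\|Y-H\|\le\sigma/8$. Every $X$ is bounded by $2d$ on $U_{2\rho}$, so it is $\mathrm{poly}$-Lipschitz on $U_\rho$. Apply Hoeffding's inequality on a net of $U_\rho$ with $\mathrm{poly}^{d}$ points. For a suitable $M=\mathrm{poly}(D,B)$, a batch fails to be good with probability at most
$$\zeta=2^{-B}\sigma/(dj_0^2).$$

Condition on all batches being good, which changes the output law by at most $2^{-B}$. The batches remain independent and identically distributed. Their mean $H'$ satisfies $\|H'-H\|\le\min\{\sigma/8,4d\zeta\}$, and $\|\bar Y_j-H'\|\le\sigma/4$ for all $j$.

The points $y^{(j)}=y(\bar Y_j)$ are real. Since $\sum_jv_j=1$ and $\sum_j|v_j|\le2$, the function $\sum_jv_jL_{y^{(j)}}$ integrates to $1$ under $\pi_{\bar y}$ and takes values in $[4/5,6/5]$. So it is a probability density. Rejection sampling succeeds within $\mathcal O(B)$ trials except with probability $2^{-B}$, and it makes no queries.

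**Cancelling the bias.** Fix a transcript $\omega$ and let $\Phi(G)=L_{y(G)}(\omega)$. This function is holomorphic and bounded by $2$ for $\|G-H\|<\sigma$. Expand it about $H'$:
$$\Phi(H'+G)=\Phi(H')+\sum_{\ell\ge1}P_\ell(G,\dots,G),$$
where each $P_\ell$ is a bounded symmetric $\ell$-linear form. Cauchy's estimate on the ball of radius $\sigma/2$ about $H'$ bounds the $\ell$-th term by $2\cdot2^{-\ell}$ when $\|G\|\le\sigma/4$. The terms with $\ell>B$ therefore contribute at most $2\cdot2^{-B}$.

Now take $G=\frac1j\sum_{i\le j}(Y_i-H')$ and $1\le\ell\le B$. Expand $\mathbb E[P_\ell(G,\dots,G)]$ by multilinearity, and group the index tuples by the partition of $[\ell]$ that records equal indices. A partition with $t$ classes contributes
$$\frac{j(j-1)\cdots(j-t+1)}{j^\ell}$$
times a constant independent of $j$. The constant is zero if some class is a singleton, because the $Y_i-H'$ are independent and centered. The remaining partitions have $t<\ell$. So the expectation is a polynomial in $1/j$ of degree at most $\ell$ with no constant term.

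Consequently, there is one polynomial $p$ of degree at most $B$, with $p(0)=\Phi(H')$, such that $|\mathbb E[\Phi(\bar Y_j)]-p(1/j)|\le2\cdot2^{-B}$ for all $j$. By Lemma 5,
$$\Big|\mathbb E\Big[\sum_jv_j\Phi(\bar Y_j)\Big]-\Phi(H')\Big|\le4\cdot2^{-B}.$$
The Schwarz lemma gives $|\Phi(H')-\Phi(H)|\le4\|H'-H\|/\sigma\le16\cdot2^{-B}$. Finally, $\Phi(H)=L_{y^*}(\omega)$. Thus the expected density in Step 4 is within $20\cdot2^{-B}$ of $L_{y^*}(\omega)$ for every $\omega$. Integrating against $\pi_{\bar y}$ proves the total variation bound.

**Precision.** Every $\bar Y_j$ is an explicit sum of polynomially many products of the terms in Lemma 6. Their denominators and the linear systems in Lemma 7 have inverse polynomial conditioning. Computing these quantities and the factors $s$ to polynomially many bits therefore changes the output law by $\mathcal O(2^{-B})$. In Algorithm 1, rounding errors are absorbed by the tolerance $\tau$ and by the slack in the bounds at $y^0$. $\square$

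## D Proof of Theorem 4

The query bounds for $\mathcal A$ do not depend on $\beta$, so they hold for real values. The case $V=0$ is handled exactly, so assume $V>0$.

Every feasible outcome has probability at least $p_0=2^{-\mathrm{poly}}$ under $\pi_{y^*}$. Indeed, $s\ge1/2$ with probability at least $1/2$. Given such an $s$, the outcome is produced by fixing at most $d$ independent choices, each of which has probability at least $1/\mathrm{poly}$ by the proof of Lemma 6.

Let $\kappa=2^{-m}$, and let $\tilde\pi$ be the law of $\mathcal A$ with $\delta=\kappa p_0$. For every outcome $S$,
$$(1-\kappa)\tilde\pi(S)\le(1-\kappa)(1+\kappa)\pi_{y^*}(S)\le\pi_{y^*}(S).$$
With probability $1-\kappa$, run $\mathcal A$. Otherwise query all feasible bundles in one round, which determines both $\tilde\pi$ and $\pi_{y^*}$, and sample from the distribution $(\pi_{y^*}-(1-\kappa)\tilde\pi)/\kappa$. This adds at most $n$ queries in expectation, and the output law is exactly $\pi_{y^*}$.

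Always run Step 1 of Algorithm 3, with this rule in place of $\mathcal A$. The analysis of Step 1 in the proof of Theorem 1 now holds with no error terms. It gives truthfulness, nonnegative expected utilities and payments, and the approximation guarantee. $\square$
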